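# Dithered PCM with Entropy Coding and a Least Squares Receiver Is Within 16 dB of the Gaussian Shannon Bound

Claude

*Autonomous unpublished manuscript*

*Abstract*—Uniform quantization followed by entropy coding is known to come within a fraction of a bit per sample of Shannon's bound. When the samples are strongly correlated, however, a fraction of a bit per sample can be worth any number of decibels. In this paper the loss is bounded in decibels. A stationary sequence of samples of finite power is passed through one uniform quantizer, with independent uniform dither known to the receiver, and the receiver forms conditional means. It is shown that, for every spectrum and every step size, the noise power is at most $\pi^2e^2/2$ times the Gaussian distortion-rate function of that spectrum, evaluated at the entropy rate of the quantizer output. For Gaussian samples, then, no system of the same rate can gain as much as 15.7 dB. No filter, transform, or feedback precedes the quantizer. The result is false if the receiver is required to be linear. It extends to mean-square continuous stationary Gaussian waveforms in the limit of rapid sampling and, with another absolute constant, to stationary log-concave sequences compared with their own distortion-rate functions.

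## I. INTRODUCTION

A pulse-code modulation (PCM) transmitter samples a signal and reports, for each sample separately, the label of the voltage interval containing it. In the system studied by Lloyd [1] the receiver also treats the labels separately. The noise then depends only on the distribution of one sample, and the best quantum for each interval is its center of mass.

When the samples are correlated, two improvements can be made without touching the quantizer. The labels can be coded losslessly, so that the rate becomes their entropy. The receiver can also take the center of mass of each sample given all of the labels. It is natural to ask how this system compares with the best system of any kind having the same rate.

The known answers are stated in bits per sample. Gish and Pierce [2] found an excess of 0.254 bit for fine quantization. Ziv [3] showed that a dithered uniform quantizer is within 0.754 bit of the best vector quantizer at every step size. For Gaussian signals, filters matched to the spectrum reduce the excess to 0.254 bit at all rates [4], [5]. But if a signal with a flat spectrum is sampled at $\lambda$ times the Nyquist rate, Shannon's bound falls by $6\lambda$ dB for each bit per sample. A quarter of a bit is then worth $1.5\lambda$ dB.

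There is evidence that the difficulty is real. Zamir and Feder [6] found that, with a linear receiver and fixed noise, the rate of dithered PCM generally rises with the sampling rate. Marco and Neuhoff [7] showed that for a fixed undithered quantizer, whose thresholds the signal crosses, the entropy of the labels in a fixed time interval becomes infinite with the sampling rate. Transforms or vector quantizers at the transmitter keep the rate finite [8].

On the other hand, nonlinear receivers can make the noise fall as $\lambda^{-2}$ instead of $\lambda^{-1}$ for finite-dimensional families of signals [9]–[11]. For bounded band-limited signals, a special dither gives an error exponentially small in the bit rate [12]. These results concern particular classes of signals and do not bound the ratio of the noise to Shannon's minimum.

Our problem is whether a single constant bounds this ratio for all Gaussian spectra and all step sizes. We show that one does. The reason is that a sample already known to within $\sigma$ is measured by a dithered quantizer of step $\Delta$ with an error variance of order $\Delta\sigma$, which may be far below the customary $\Delta^2/12$. The receiver can examine the samples in an order that makes full use of this.

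## II. QUANTIZATION

Let the samples $x_j$, $-\infty<j<\infty$, form a strictly stationary real sequence with mean zero and finite power. Let the dither values $u_j$ be uniform on $[0,1)$, independent of each other and of the signal, and known to the receiver. For a fixed step $\Delta>0$ the labels are

$$a_j=\lfloor x_j/\Delta+u_j\rfloor .$$

The midpoint of the interval containing $x_j$ is

$$y_j=\Delta(a_j-u_j+\tfrac12).$$

Knowing $y_j$ is the same as knowing both $a_j$ and $u_j$. The errors $y_j-x_j$ are independent of each other and of the signal, and are uniform with mean zero and variance $\Delta^2/12$ [13].

The rate of the system is the entropy

$$H=\lim_{n\to\infty}\frac1n H(a_1,\dots,a_n\mid u_1,\dots,u_n),\tag{1}$$

the limit existing by subadditivity. All logarithms are natural. The receiver output and the noise power are

$$r_j=E\{x_j\mid y_l,\ -\infty<l<\infty\},\qquad N=E\{(r_j-x_j)^2\}.\tag{2}$$

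By stationarity $N$ does not depend on $j$.

The lossless code and the receiver may depend on the statistics of the signal, and no limit is placed on their delay. The quantizer does not depend on those statistics.

## III. NOISE POWER

Write $\langle\cdot\rangle$ for the average over $-\pi<\omega<\pi$. Let $g(\omega)$ be the density of the absolutely continuous part of the spectrum of the samples, normalized so that a white sequence of unit power has $g=1$. Put

$$D(R)=\inf\Big\{\langle\delta\rangle:\ 0\le\delta(\omega)\le g(\omega),\ \tfrac12\langle\log(g/\delta)\rangle\le R\Big\},\tag{3}$$

where $\log(0/0)=0$. This is Shannon's distortion-rate function for Gaussian samples with the given spectrum [14].

**Theorem:** *For every stationary sequence of finite power and every step $\Delta>0$, the system of Section II satisfies*

$$N\le\frac{\pi^2e^2}{2}\,D(H).\tag{4}$$

*If the sequence is Gaussian, then also $D(H)\le N$.*

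The constant is $36.46\ldots$, or $15.62$ dB. The last assertion is Shannon's converse theorem. It applies because the dither is independent of the signal and $r_j$ is a mean-square limit of estimates from finitely many labels.

We shall prove a more explicit result. For $\theta>0$ define

$$m(\theta)=\Big\langle\frac{g}{g+\theta}\Big\rangle,\qquad I(\theta)=\frac12\Big\langle\log\Big(1+\frac g\theta\Big)\Big\rangle .$$

One may think of $m(\theta)$ as the fraction of the band in which the signal stands above white noise of power $\theta$. The error of the Wiener filter in such noise is $\theta m(\theta)$, which is nondecreasing in $\theta$.

If $g=0$ almost everywhere, the Wiener filter applied to the $y_j$ gives $N=0$, and (4) holds. Otherwise $m$ is positive, continuous, and decreasing, so there is a unique $\theta$ with

$$\pi^2\theta=3\Delta^2m(\theta).\tag{5}$$

We fix this $\theta$ and write $m$, $I$ for $m(\theta)$, $I(\theta)$. We shall show that

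$$N\le\tfrac32\Delta^2m^2=\tfrac12\pi^2\,\theta m,\tag{6}$$

$$H\le I+m,\tag{7}$$

$$D(I+m)\ge e^{-2}\,\theta m.\tag{8}$$

Since $D$ is nonincreasing, these imply (4). For Gaussian samples they also give

$$e^{-2}\,\theta m\le N\le\tfrac12\pi^2\,\theta m .\tag{9}$$

Thus, up to absolute constants, the best receiver sees the quantizer as white noise of the power $\theta$ determined by (5).

In the proofs we choose the unit of voltage so that $\Delta=1$. Let $K$ be the covariance matrix of $x_1,\dots,x_n$, and put

$$d=\operatorname{tr}K(K+\theta)^{-1},\qquad I_n=\tfrac12\log\det(1+K/\theta).$$

Szegő's theorem, which is unaffected by a singular part of the spectrum [15], states that $I_n/n\to I(\theta)$ for every $\theta>0$. As a function of $1/\theta$, $I_n$ is concave with derivative $\theta d/2$. The limit is differentiable, so the derivatives converge also, and

$$d/n\to m.\tag{10}$$

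For $J\subset\{1,\dots,n\}$ write $y_J=(y_l)_{l\in J}$ and

$$N(i,J)=E\{(x_i-E\{x_i\mid y_J\})^2\}.$$

We always have $N\le N(i,J)$, so it is enough to find *one* sample that is well estimated.

Two facts of linear estimation will be used. First, suppose that $z_i$, $i\in J$, are functions of $y_J$ whose errors $z_i-x_i$ have mean zero and are uncorrelated with each other and with the signal. Suppose their variances are at most $1/w_i$, where $0<w_i\le1/\theta$. Then

$$\sum_{i\in J}w_iN(i,J)\le d.\tag{11}$$

To see this, use the linear estimate that would be best if the variances were exactly $1/w_i$. Smaller variances cannot increase its error. Let $W$ be the diagonal matrix of the $w_i$, with zeros outside $J$. The weighted sum of the mean-square errors is at most $\sum\mu/(1+\mu)$, taken over the eigenvalues $\mu$ of $K^{1/2}WK^{1/2}$. This matrix is at most $K/\theta$, so the sum is at most $d$.

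Second, suppose the samples in $J$ are observed in white noise of power $\eta\ge\theta$. Let $v_i$ be the mean-square error of the best linear estimate of $x_i$ from the observations other than the $i$th. Including the $i$th observation reduces this error to $v_i\eta/(v_i+\eta)$. The preceding calculation, with $w_i=1/\eta$, therefore gives

$$\sum_{i\in J}\frac{v_i}{v_i+\eta}\le d.\tag{12}$$

## IV. UNBIASED QUANTA

We begin with an inequality for a distribution function $F$ having mean $\bar x$, standard deviation $\sigma$, and quantile function $Q$. Let $\varphi$ be absolutely continuous on $[0,1]$, vanish at both ends, and have a square-integrable derivative. Then

$$\varphi(F(x))=-\int_0^1\big(1_{\{Q(p)>x\}}-1_{\{\bar x>x\}}\big)\varphi'(p)\,dp .$$

Integrating in $x$ and using Schwarz's inequality gives

$$\int\varphi(F)\,dx=-\int_0^1(Q-\bar x)\varphi'\,dp\le\sigma\|\varphi'\|_2 .$$

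We take for $\varphi$ first $p(1-p)$ and then $h(p)=-p\log p-(1-p)\log(1-p)$, and obtain

$$\int F(1-F)\,dx\le\frac{\sigma}{\sqrt3},\qquad\int h(F)\,dx\le\frac{\pi\sigma}{\sqrt3}.\tag{13}$$

The first integral is half the mean absolute difference of two independent draws from $F$.

Now fix $i\in J$. Write $J-i$ for $J$ with $i$ removed, and let $F$ be the conditional distribution of $x_i$ given $y_{J-i}$. Put

$$\rho(x)=\lfloor x+u_i\rfloor-x,\qquad z_i=a_i-\int\rho(x)\,dF(x).\tag{14}$$

This quantum $z_i$ is a function of $y_J$, and its error is

$$z_i-x_i=\rho(x_i)-\int\rho\,dF .$$

For each fixed $x$ the average of $\rho(x)$ over $u_i$ is zero, and $F$ does not involve $u_i$. Hence

$$E\{z_i-x_i\mid\text{the signal and all }u_l,\ l\ne i\}=0.\tag{15}$$

Let $b(i,J)=E\{(z_i-x_i)^2\}$. We claim that

$$b(i,J)\le\tfrac1{12}\tag{16}$$

and that

$$b(i,J)\le\sqrt{N(i,J)/3}+\tfrac18N(i,J-i).\tag{17}$$

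Given $y_{J-i}$ and $u_i$, the sample $x_i$ still has distribution $F$. So $b(i,J)$ is the mean of the conditional variance of $\rho(x_i)$. Under the same conditioning $\rho(x_i)$ differs from $y_i-x_i$ by a constant, and (16) follows.

For (17), let $x,x'$ be independent draws from $F$, independent of $u_i$. Then

$$b(i,J)=\tfrac12E\{(\rho(x)-\rho(x'))^2\}.$$

For fixed $x-x'=t$, the difference $\lfloor x+u_i\rfloor-\lfloor x'+u_i\rfloor$ has mean $t$ and takes only the values $\lfloor t\rfloor$ and $\lfloor t\rfloor+1$. Its variance is $B(t)=f(1-f)$, where $f$ is the fractional part of $t$. Therefore

$$b(i,J)=\tfrac12E\{B(x-x')\}.$$

We have

$$B(t)\le|t|\,(1-|t|)_++t^2/8 .\tag{18}$$

This is immediate for $|t|\le1$. For $1\le|t|\le2$ it is the inequality $(3|t|-4)^2\ge0$, and for $|t|\ge2$ it follows from $B\le\frac14$. The last term of (18) contributes $N(i,J-i)/8$ to $b(i,J)$.

In the other term, $(1-|x-x'|)_+$ is the probability that $x$ and $x'$ receive the same label. Given $y_{J-i}$ and $u_i$, let $p_a$ be the probability of label $a$, and let $\sigma_a$ be the standard deviation of $x_i$ given that label. By (13) this term contributes at most

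$$E\Big\{\sum_ap_a^2\frac{\sigma_a}{\sqrt3}\Big\}\le E\Big\{\sum_ap_a\frac{\sigma_a}{\sqrt3}\Big\}\le\sqrt{N(i,J)/3}.$$

This proves (17). Note that its main term involves the error *after* the $i$th label has been used. This is what permits the induction in the next section.

## V. THE ORDER OF THE SAMPLES

Suppose $J$ is arranged in an order $j_1,\dots,j_k$, and form each $z_{j_r}$ by (14) from the set $\{j_1,\dots,j_r\}$. The errors of the earlier quanta do not involve $u_{j_r}$. By (15), the errors are uncorrelated with each other and with the signal, as (11) requires. We now find an order in which they are small.

If $\theta\ge\frac1{12}$, no ordering is needed. The Wiener filter applied to the $y_j$ gives $N\le\frac1{12}m(\frac1{12})\le\theta m$, which is stronger than (6).

Assume then that $\theta<\frac1{12}$, and put

$$w_k=\max\Big(12,\ \frac{4k}{3d}\Big),\qquad k=1,\dots,n .$$

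By (5), $1/\theta=\pi^2/(3m)>4/(3m)$. In view of (10) we may take $n$ so large that $d\ge9$ and $w_n\le1/\theta$. We prove the following by induction on $k$.

*Every set $J\subset\{1,\dots,n\}$ of $k\ge1$ elements contains an $i$ with*

$$b(i,J)\le1/w_k .\tag{19}$$

If $w_k=12$, this is (16). Otherwise put $\beta=1/w_k=3d/(4k)$, and suppose that $b(i,J)>\beta$ for every $i\in J$.

Remove any one element from $J$. By the induction hypothesis the remaining set has an element satisfying (19) for size $k-1$. Call it $j_{k-1}$, remove it, and continue. This produces an order with

$$b(j_r,\{j_1,\dots,j_r\})\le1/w_r,\qquad r=1,\dots,k-1 .$$

Further observations can only help, so (11) gives

$$\sum_{r<k}w_rN(j_r,J)\le d.\tag{20}$$

Next apply (12) to the observations $y_J$, for which $\eta=\frac1{12}$. We have $N(i,J-i)\le v_i$, and the numbers $\ell_i=12v_i/(1+12v_i)$ satisfy

$$\sum_{i\in J}\ell_i\le d.\tag{21}$$

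Moreover,

$$\min(\beta,v_i/8)\le(\beta+\tfrac1{96})\ell_i .$$

Indeed, if $v_i\le8\beta$, then $v_i/8=\ell_i(1+12v_i)/96\le(\beta+\frac1{96})\ell_i$. If $v_i>8\beta$, then $\ell_i\ge96\beta/(1+96\beta)$.

Our supposition and (17) imply that $\beta\le\sqrt{N(i,J)/3}+\min(\beta,v_i/8)$. Also $\sqrt{N(i,J)/3}\le\beta/2+N(i,J)/(6\beta)$. Hence, for every $i\in J$,

$$\frac\beta2\le\frac{N(i,J)}{6\beta}+\Big(\beta+\frac1{96}\Big)\ell_i .$$

Set $i=j_r$, multiply by $\beta w_r$, which is at most 1, and sum over $r<k$. By (20) and (21),

$$\frac{\beta^2}{2}\sum_{r<k}w_r\le d\Big(\frac{17}{96}+\beta\Big).\tag{22}$$

On the other hand,

$$\sum_{r<k}w_r\ge\int_0^k\max\Big(12,\frac{4t}{3d}\Big)dt-w_k=\frac{3d}8\Big(\frac1{\beta^2}+144\Big)-\frac1\beta .$$

Substituting this in (22) and using $d\ge9$, we find

$$\frac1{96}+27\beta^2\le\Big(1+\frac1{2d}\Big)\beta\le\frac{19}{18}\beta .$$

But the left member is at least $2\beta\sqrt{27/96}=\beta\sqrt{9/8}$, and $9/8>(19/18)^2$. This contradiction proves (19).

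We may now order all $n$ samples by successive removals, as above. Since $\sum_{r\le n}w_r\ge2n^2/(3d)$, inequality (11) gives

$$N\le\min_iN(i,\{1,\dots,n\})\le\frac{d}{\sum_{r\le n}w_r}\le\frac32\Big(\frac dn\Big)^2 .$$

Letting $n\to\infty$ proves (6).

## VI. THE ENTROPY OF THE LABELS

Let $\xi=(\xi_1,\dots,\xi_n)$ be obtained by adding independent Gaussian noise of power $\theta$ to the samples. Given the dither, the information between the labels and $\xi$ is at most that between the samples and $\xi$. The latter is at most $I_n$, because the Gaussian distribution has the greatest entropy for a given covariance. Thus

$$H(a_1,\dots,a_n\mid u_1,\dots,u_n)\le I_n+\sum_{j=1}^nH(a_j\mid u_j,\xi).$$

Let $F_j$ and $\sigma_j$ be the distribution function and standard deviation of $x_j$ given $\xi$. The label $a_j$ is determined by the events $\{x_j<l-u_j\}$, with $l$ running over the integers. For almost every $u_j$ its conditional entropy is therefore at most $\sum_lh(F_j(l-u_j))$. The average of this sum over $u_j$ is $\int h(F_j)\,dx$, which by (13) is at most $\pi\sigma_j/\sqrt3$.

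Linear estimation from $\xi$ shows that $\sum_jE\{\sigma_j^2\}\le\theta d$, so that $\sum_jE\{\sigma_j\}\le\sqrt{n\theta d}$. In the limit,

$$H\le I+\frac\pi{\sqrt3}\sqrt{\theta m}.\tag{23}$$

By (5) the last term equals $m$. This proves (7).

It remains to prove (8). Let $0<\delta\le g$ and $t=g/\theta$. We claim that

$$\log\frac g\delta+\frac{e^2\delta}\theta\ge\log(1+t)+\frac{3t}{1+t}.\tag{24}$$

If $t\le e^{-2}$, the least value of the left member is $e^2t$, attained at $\delta=g$, and the right member is at most $4t$. If $t>e^{-2}$, the least value is $3+\log t$, and (24) reduces to

$$(1+t)\log(1+1/t)\le3 .$$

The function on the left has derivative $\log(1+1/t)-1/t<0$, and its value at $t=e^{-2}$ is less than $2.42$. So (24) holds in both cases. Where $g=0$, both members vanish.

Now let $\delta$ be admissible in (3) for $R=I+m$. Averaging (24) over frequency gives

$$2(I+m)+e^2\langle\delta\rangle/\theta\ge2I+3m,$$

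that is, $\langle\delta\rangle\ge e^{-2}\theta m$. This proves (8) and completes the proof of the theorem.

## VII. EXAMPLES

Suppose first that $g$ vanishes outside a measurable set occupying a fraction $1/\lambda$ of the band. Then $m\le1/\lambda$, and (6) gives

$$N\le\frac{3\Delta^2}{2\lambda^2}.\tag{25}$$

Thus the inverse-square law holds with dither for every stationary signal of this kind, whatever its distribution and however scattered its spectrum.

Let the signal now be Gaussian, of power $S$, with $g=\lambda S$ on that set. If $\Delta\le\lambda\sqrt S$, then (5) gives $m\ge0.76/\lambda$, and (9) gives $N\ge\Delta^2/(50\lambda^2)$. So the order in (25) is correct.

For the same signal, the best receiver that is linear in the $y_j$ has noise

$$\frac{S\Delta^2}{12\lambda S+\Delta^2}.$$

Put $\Delta=\lambda\Delta_0$ and let $\lambda\to\infty$. This noise tends to $S$, while $D(H)\le N\le\frac32\Delta_0^2$. Since $\Delta_0$ is arbitrary, no inequality like (4) holds for linear receivers.

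Next take a Gaussian signal with covariance $e^{-|t|}$, sampled at intervals $\tau\le1$. With $c=\tanh(\tau/2)$ one finds

$$m(\theta)=[(1+\theta c)(1+\theta/c)]^{-1/2}.$$

By (5) and (9), $N$ lies between two absolute constant multiples of $(\Delta\tau)^{2/3}$ throughout the range $\sqrt\tau\le\Delta\le1/\tau$. Here too the step may be enlarged in proportion to the sampling rate without changing the order of the noise.

For white Gaussian samples and $\Delta\to0$, the ratio $N/D(H)$ tends to the familiar $\pi e/6$. The best constant in (4) therefore lies between 1.53 dB and 15.62 dB. We have not determined it.

Finally, $D$ cannot in general be replaced by the distortion-rate function of the signal itself. Let the samples be independent and equal to $\pm1$ with equal probability. Take $\Delta>2$ and put $\epsilon=1-2/\Delta$. Each label either reveals its sample or tells nothing, so that $N=\epsilon$ and $H=(1-\epsilon)\log2$. A binary symmetric test channel with error probability $p$, where $h(p)=\epsilon\log2$, has the same rate and squared error $4p=o(\epsilon)$. The replacement is possible for log-concave signals, as shown in Appendix A.

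## VIII. ASYMPTOTIC PROPERTIES

Let $s(t)$ be a stationary, mean-square continuous Gaussian signal with mean zero. It need not be band-limited. Let $D_c(R)$ be its distortion-rate function at $R>0$ nats per second. Sample it at intervals $\tau$, and let $D_\tau$ be the function (3) for the samples.

The quantity $I(\theta)+m(\theta)$ decreases continuously from infinity to zero. Choose $\theta$ to make it equal to $R\tau$, and then determine $\Delta$ from (5). By (6)–(8), the entropy is at most $R$ per second and

$$N\le C\,D_\tau(R\tau),\qquad C=\pi^2e^2/2 .$$

(If $g=0$, any step will do. The derivation of (23) is valid for every $\theta$ and gives $H=0$, and we have seen that $N=0$.)

Put

$$\epsilon(\tau)^2=\sup_{0\le t\le\tau}E\{(s(t)-s(0))^2\}.$$

Any reproduction of the waveform yields a reproduction of the samples, by averaging it over each sampling interval. This does not increase the information, and it increases the root-mean-square error by at most $\epsilon(\tau)$. Hence

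$$\sqrt{D_\tau(R\tau)}\le\sqrt{D_c(R)}+\epsilon(\tau).$$

Let the receiver hold the value $r_j$ throughout the $j$th interval, and let $N_c$ be the time average of the resulting noise power. Then $\sqrt{N_c}\le\sqrt N+\epsilon(\tau)$. Since $\epsilon(\tau)\to0$,

$$\limsup_{\tau\to0}N_c\le\frac{\pi^2e^2}2\,D_c(R).\tag{26}$$

Thus, at any fixed number of bits per second, dithered PCM stays within 15.7 dB of Shannon's bound for the waveform in the limit of rapid sampling. The growth of rate found in [6] and [7] is avoided by using dither, a step that grows with the sampling rate, and a nonlinear receiver together. Appendix B shows that, at the cost of a larger constant, the receiver need know only the covariance of the signal.

## ACKNOWLEDGMENT

Several of the devices used here come from earlier work. Bounding the entropy of a dithered quantizer through an auxiliary description of the signal is Ziv's idea [3]. The advantage of nonlinear reception under oversampling is due to Thao and Vetterli [9], and a recursive receiver for dithered observations was given by Rangan and Goyal [10].

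The number $d$ is the effective dimension of ridge regression, and (12) is the usual bound on a sum of leverages. Removing observations one at a time is a standard method of subset selection; see [16]. Selecting them by maximizing a determinant, as in Appendix B, is also standard. The first inequality in (13) is the classical bound on Gini's mean difference, and the second is its known analogue for cumulative entropy. The connection between the slicing problem and entropy used in Appendix A is due to Bobkov and Madiman [17].

## APPENDIX A

Suppose that all finite-dimensional distributions of the stationary sequence are log-concave, and let $D_x(R)$ be its own distortion-rate function. We show that

$$D_x(H)\le N\le C'D_x(H)\tag{27}$$

for every step size, with an absolute constant $C'$. The first inequality is again Shannon's converse.

We use the slicing theorem of Klartag and Lehec [18], in its equivalent form for densities. There is an absolute constant $c_0$ such that every log-concave probability density on $\mathbb R^k$ with covariance matrix $\Gamma$ is bounded by $c_0^k(\det\Gamma)^{-1/2}$. Its differential entropy is therefore at least $\frac12\log\det\Gamma-k\log c_0$. Put $c_1=2\pi ec_0^2$.

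Consider any reproduction of $x_1,\dots,x_n$ carrying information at most $nR$. Pass to the principal axes of $K$. Let $\mu_i$ be the variance of the signal along the $i$th axis, and let $\delta_i$ be the mean-square error along it. Put $A=\{i:\mu_i>c_1\delta_i\}$.

The projection of the signal on the axes in $A$ has a log-concave density. Its conditional entropy given the reproduction is at most $\frac12\sum_{i\in A}\log(2\pi e\delta_i)$. Hence

$$nR\ge\frac12\sum_{i\in A}\log\frac{\mu_i}{c_1\delta_i}.$$

This says that the errors $\min(\mu_i,c_1\delta_i)$ are attainable with information $nR$ for the Gaussian vector of covariance $K$. Taking the infimum over reproductions and letting $n\to\infty$, we obtain $D(R)\le c_1D_x(R)$. Together with (4), this gives (27) with $C'=c_1\pi^2e^2/2$.

## APPENDIX B

The receiver (2) uses the whole distribution of the signal. We construct here a receiver made of linear filters and copies of the quantizer. It depends only on $\Delta$ and the covariance, and its noise is at most $620\,D(H)$.

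Again take $\Delta=1$. If $g=0$, the Wiener filter has no noise. Otherwise (5), (7), and (8) give $D(H)\ge3m^2/(\pi^2e^2)$. Since $25\pi^2e^2/3<608$, it suffices to attain noise arbitrarily close to $25m^2$, or less.

The noise of the Wiener filter is at most $\max(\theta m,m/12)$, and this suffices if $m\ge\frac1{40}$. Otherwise take $n$ so large that $\sigma_0=10d/n$ lies strictly between $\theta$ and $\frac14$. The receiver works in stages, with $\sigma$ running through $2^L\sigma_0,\dots,2\sigma_0,\sigma_0$, where $\frac14\le2^L\sigma_0<\frac12$.

At the start of a stage there is a set $J$ of unused indices. For each $j\in J$ there is an estimate $q_j$, depending only on the observations already used, with $E\{B(x_j-q_j)\}\le\sigma$. Initially $J=\{1,\dots,n\}$, and $q_j=0$ will do because $B\le\frac14$. Form

$$z_j=q_j+a_j-\lfloor q_j+u_j\rfloor,\qquad j\in J.$$

Given the signal and the dither already used, the errors $z_j-x_j$ are independent, with mean zero and variances $B(x_j-q_j)$. They may therefore be treated as white noise of power $\sigma$.

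Choose $T\subset J$ to maximize

$$\det(1+K_T/\sigma)\,(1+\sigma/4)^{-|T|},$$

where $K_T$ is the covariance matrix of the samples in $T$. Let $v(j,T)$ be the error of the best linear estimate of $x_j$ from those samples, observed in white noise of power $\sigma$. Adding $j$ to $T$ multiplies the determinant by $1+v(j,T)/\sigma$. Maximality therefore gives

$$v(j,T)\le\sigma^2/4\quad(j\in J\setminus T),\qquad v(j,T-j)\ge\sigma^2/4\quad(j\in T).$$

By the first inequality, linear combinations of the $z_l$, $l\in T$, give new estimates $q_j$ on $J\setminus T$ with mean-square error at most $\sigma^2/4$. Since $B(t)\le|t|$, these can start the next stage, with $J\setminus T$ as the set of unused indices.

By the second inequality and (12),

$$|T|\le d(4+\sigma)/\sigma\le5d/\sigma .$$

All the stages together thus use fewer than $10d/\sigma_0=n$ indices. Some sample remains at the end, and it has been estimated with mean-square error at most $\sigma_0^2/4=25(d/n)^2$.

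The position of this sample in the block depends only on $K$. By sliding the block along the sequence, every sample is estimated with the same accuracy. Since $d/n\to m$, the assertion follows.
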